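# EXACT OPTIMALITY OF INDEX POLICIES FOR MULTI-ARMED BANDITS ON PARALLEL MACHINES

Claude

*Autonomous unpublished manuscript*

We determine when the Gittins index theorem for one-dimensional diffusion bandits with increasing rewards extends to parallel machines. For bandits of a single type, an index policy is exactly optimal for every number of machines, every discount rate and every finite horizon. Conversely, if any continuous, strictly increasing indices yield optimal policies for all populations and numbers of machines, then the bandit types must coincide, up to a relabelling of states, wherever their indices overlap. The positive result derives from a theorem for Markov chains which are monotone in the hazard rate order and skip-free upward. It also covers birth and death chains and a class of Lévy processes. Ordinary stochastic monotonicity is insufficient on two machines, whatever the discount rate.

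*Key words and phrases.* Diffusion, Gittins index, hazard rate order, multi-armed bandit problem, parallel machines, tax problem.

**1. Introduction.** The theorem of Gittins and Jones (1974) solves the discounted multi-armed bandit problem on one machine. Karatzas (1984) and Mandelbaum (1987) extended it to diffusions, and Kaspi and Mandelbaum (1995) to Lévy processes. With $M>1$ machines the natural policy processes the $M$ bandits of highest index. This is not optimal in general, and most work on it has sought bounds.

For irreducible finite chains and a small discount rate $\alpha$, Glazebrook and Garbe (1999) bounded the loss by $O(1)$. Glazebrook and Wilkinson (2000) obtained an $O(\alpha)$ loss from a suitable fixed allocation of bandits to machines. For the Gittins index policy itself their $O(\alpha)$ bound requires a further hypothesis, which holds when all bandits are of one type. Dunn and Glazebrook (2004) treat machines of different speeds, and Zhang and Frazier (2022) give bounds for large populations.

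Exact results are scarce. Pandelis and Teneketzis (1999) require the indices of different bandits to be well separated, and Bergemann and Välimäki (2001) require an infinite supply of identical fresh bandits. Ahmad and Liu (2009) treat a restless model of identical two-state channels. Closest in method to our work is Weber (1982), who minimizes makespan and flowtime for jobs whose processing times share a distribution with monotone hazard rate.

The special position of the single type case in Glazebrook and Wilkinson (2000) suggests two questions. Can the loss in that case be zero? Is the restriction to one type more than a feature of the proof? We show that for diffusion bandits the answer to both is yes.

Section 2 develops recursions for the value of one extra unit of processing. In Section 3 we use them to prove that a Gittins index policy is exactly optimal for bandits which share a hazard rate monotone, upward skip-free transition law. No condition is placed on the discount rate, the initial states or the numbers of bandits and machines. We also show that stochastic monotonicity cannot replace hazard rate monotonicity. Section 4 passes to continuous time. Section 5 proves the converse for diffusions, which applies to arbitrary increasing indices and not only to that of Gittins.

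**2. The model and tools of analysis.** There are $M$ machines and $B>M$ bandits. Until Section 5 all bandits are of one type. We begin in discrete time, with state space $E=\{0,1,\ldots,N\}$, transition matrix $P$ and a nondecreasing reward function $r$.

At each epoch $t=0,1,\ldots$ a policy chooses $M$ distinct bandits. A chosen bandit in state $x$ earns $e^{-\alpha t}r(x)$ and moves according to $P$, independently of the others. The remaining bandits do not move. Up to a constant factor in the rewards this is the single type model of Glazebrook and Wilkinson (2000), except that we do not require irreducibility.

Write $\bar P(x,y)=\sum_{z\ge y}P(x,z)$. We call $P$ *hazard rate monotone* if

$$\bar P(x,y)\bar P(x',y')\ge \bar P(x,y')\bar P(x',y),\qquad x\le x',\ y\le y', \tag{1}$$

and *skip-free upward* if

$$P(x,y)=0,\qquad y>x+1. \tag{2}$$

Taking $y=0$ in (1) shows that $P$ is stochastically monotone, that is, $\bar P(x,y)$ is nondecreasing in $x$.

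A set $S$ of $M$ bandits is *leading* at $\mathbf x\in E^B$ if $x_i\ge x_j$ for all $i\in S$, $j\notin S$. The *leader policy* always processes a leading set. When $P$ is stochastically monotone, the value of a single bandit with a retirement option is nondecreasing in its state. Hence the Gittins index is nondecreasing, and is strictly increasing if $r$ is. The leader policy is therefore a Gittins index policy.

Let $\mathcal C$ be the cone of antisymmetric functions $h$ on $E\times E$ such that, for each $v$, $h(u,v)$ is nondecreasing in $u$ on $u\ge v$. Shanthikumar and Yao (1991) used such functions to characterize the hazard rate order. We need the following invariance property.

LEMMA 1. *If* (1) *holds and $h\in\mathcal C$, then the function*
$$(x,z)\mapsto\sum_{u,v}P(x,u)P(z,v)h(u,v)$$
*belongs to $\mathcal C$.*

PROOF. Antisymmetry is clear. The function $h$ is a combination of the functions
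$$h_{y,w}(u,v)=1\{v=y,\ u\ge w\}-1\{u=y,\ v\ge w\},\qquad y<w,$$
with the nonnegative coefficients $h(w,y)-h(w-1,y)$. It therefore suffices to show that
$$k(x)=P(z,y)\bar P(x,w)-P(x,y)\bar P(z,w)$$
is nondecreasing on $x\ge z$. If $\bar P(z,y)=0$ then $k=0$. Otherwise $\bar P(x,y)>0$ for $x\ge z$, and
$$k(x)=\bar P(x,y)\left[P(z,y)\frac{\bar P(x,w)}{\bar P(x,y)}-\bar P(z,w)\left\{1-\frac{\bar P(x,y+1)}{\bar P(x,y)}\right\}\right].$$
By (1) the expression in square brackets is nondecreasing in $x$, and it vanishes at $x=z$. The factor $\bar P(x,y)$ is positive and nondecreasing. □

For a function $V$ on $E^B$ and a set $S$ of bandits, let $P_SV$ be the expectation of $V$ after each member of $S$ takes one step. Put
$$K_SV(\mathbf x)=\sum_{b\in S}r(x_b)+P_SV(\mathbf x),$$
and write $K_b$ for $K_{\{b\}}$. For disjoint sets, $K_SK_{S'}=K_{S\cup S'}$.

Let $V_n$ be the expected *undiscounted* reward of the leader policy over $n$ periods. It is a symmetric function, $V_0=0$, and $V_{n+1}(\mathbf x)=K_SV_n(\mathbf x)$ for every set $S$ leading at $\mathbf x$. Define
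$$D_b^n=K_bV_n-V_n.$$
This is the gain from giving bandit $b$ one free step before the start. We have $D_b^0(\mathbf x)=r(x_b)$, and bandits in the same state have equal gains. Ordering such marginal quantities by induction is a method used in scheduling by Weiss and Pinedo (1980) and Weber (1982).

LEMMA 2. *Assume* (2). *Let $S$ be leading at $\mathbf x$, let $\ell$ be a bandit of highest state outside $S$, and let $\mathbf X'$ be the state after $S$ is processed.*

(i) *For $i\in S$, put $i^*=i$ if $X'_i\ge x_\ell$ and $i^*=\ell$ otherwise. Then $D_i^{n+1}(\mathbf x)=\mathbb E D^n_{i^*}(\mathbf X')$.*

(ii) *If $x_j<\min_{i\in S}x_i$, then $D_j^{n+1}(\mathbf x)=\mathbb E D_j^n(\mathbf X')$.*

PROOF. After $i$ alone takes a step, the set $(S\setminus\{i\})\cup\{i^*\}$ is leading. Hence
$$K_iV_{n+1}(\mathbf x)=\sum_{b\in S}r(x_b)+\mathbb E(K_{i^*}V_n)(\mathbf X').$$
Subtracting $V_{n+1}(\mathbf x)=\sum_{b\in S}r(x_b)+\mathbb EV_n(\mathbf X')$ gives (i).

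In case (ii), condition (2) ensures that $S$ is still leading after $j$ takes a step. Thus $K_jV_{n+1}(\mathbf x)=K_jK_SV_n(\mathbf x)=K_SK_jV_n(\mathbf x)$, and we subtract as before. □

Every bandit falls under (i) or (ii) for some leading set. Induction on $n$ therefore gives
$$\min r\le D_b^n\le\max r. \tag{3}$$

**3. Gittins index policies for bandits of a single type.** Our basic optimality result is as follows.

THEOREM 1. *Assume* (1) *and* (2). *For all $B>M\ge1$ and all initial states, the leader policy maximizes the expected total reward over every finite horizon, and the expected discounted reward for every $\alpha>0$. If $r\ge0$, this remains true when machines may be left idle.*

The proof uses two lemmas, in both of which (1) and (2) are assumed. The first compares two bandits which are both being processed.

LEMMA 3. *Let $i\ne j$, and fix the states of all bandits except $i$. Suppose that at most $M-2$ of these states exceed $x_j$. Then $D_i^n-D_j^n$ is nondecreasing in $x_i$, and hence nonnegative, on $x_i\ge x_j$.*

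PROOF. We use induction on $n$. The case $n=0$ is the monotonicity of $r$.

Among the bandits other than $i$ and $j$, let $A$ consist of the highest $M-2$, and let $\ell$ be the next highest. Put $p=x_\ell$, so that $p\le x_j$. For every $x_i\ge x_j$ the set $A\cup\{i,j\}$ is leading.

Condition on the new states of the members of $A$. Let $h(u,v)$ be the value of $(D^n_{i^*}-D^n_{j^*})(\mathbf X')$ when $X_i'=u$ and $X_j'=v$. This function is antisymmetric. To see that it belongs to $\mathcal C$, fix $v$ and consider $u\ge v$.

If $v\ge p$, then $h=D_i^n-D_j^n$. Apart from $i$, only members of $A$ can lie above $v$, so the induction hypothesis applies.

If $v<p$, then $h=0$ for $u\le p$, while $h=D_i^n-D_\ell^n$ for $u\ge p$. Apart from $i$, only members of $A$ can lie above $p$, so the induction hypothesis applies to the pair $i,\ell$.

Thus $h\in\mathcal C$. By Lemma 2(i), $D_i^{n+1}-D_j^{n+1}$ is the average of
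$$\sum_{u,v}P(x_i,u)P(x_j,v)h(u,v)$$
over the new states of $A$. Lemma 1 completes the induction. □

LEMMA 4. *If $i$ belongs to a set leading at $\mathbf x$ and $x_j\le x_i$, then $D_i^n(\mathbf x)\ge D_j^n(\mathbf x)$.*

PROOF. The case $n=0$ is clear. For the step from $n$ to $n+1$, let $S$ be a leading set containing $i$. If $j$ has the same state as some member of $S$, the claim follows from Lemma 3 and symmetry. Otherwise Lemma 2 gives
$$D_i^{n+1}(\mathbf x)-D_j^{n+1}(\mathbf x)=\mathbb E(D^n_{i^*}-D_j^n)(\mathbf X').$$
At $\mathbf X'$ only members of $S\setminus\{i\}$ can lie above $i^*$, so $i^*$ belongs to a leading set. Also $X'_{i^*}\ge x_\ell\ge x_j=X_j'$. The induction hypothesis now applies. □

PROOF OF THEOREM 1. Let $S$ be a set of $M$ bandits which is not leading at $\mathbf x$. Take $i$ highest outside $S$ and $j$ lowest in $S$, so that $x_i>x_j$. With $A=S\setminus\{j\}$,
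$$K_{A\cup\{i\}}V_n-K_{A\cup\{j\}}V_n=P_A(D_i^n-D_j^n). \tag{4}$$
After the members of $A$ move, only those $M-1$ bandits can lie above $i$. By Lemma 4, (4) is nonnegative at $\mathbf x$.

Finitely many such exchanges turn $S$ into a leading set. Hence $V_{n+1}=\max_{|S|=M}K_SV_n$, which is the finite horizon optimality equation. If $r\ge0$, then (3) gives $K_{S\cup\{b\}}V_n-K_SV_n=P_SD_b^n\ge0$ for $b\notin S$, so smaller sets do no better.

Finally, put $\beta=e^{-\alpha}$. If a policy earns $R_n$ in its first $n$ periods, its discounted reward is
$$(1-\beta)\sum_{n\ge0}\beta^nR_{n+1}. \tag{5}$$
The leader policy maximizes every term. □

Condition (1) was used only through Lemma 1. On one machine stochastic monotonicity already makes the leader policy optimal for the discounted problem, by the Gittins index theorem. On two machines it does not.

THEOREM 2. *For every $\alpha>0$ there is an irreducible, stochastically monotone matrix satisfying* (2), *with a strictly increasing reward function, for which the Gittins index policy is not optimal on two machines.*

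PROOF. Put $\beta=e^{-\alpha}$ and $\bar D_b=\sum_n\beta^nD_b^n$. By (3), $\bar D_b$ is continuous in $P$ on the set of matrices satisfying (2). Until the last paragraph, $r(x)=1\{x>0\}$ and state 0 is absorbing. Bandits in state 0 can then be added or ignored freely.

We construct a sequence of stochastically monotone matrices. Each comes with its top state $w$, a state $c$ with $1\le c<w$, and a list $\mathcal R$ of states not exceeding $c$. Let $\delta(k)$ be $\bar D_i-\bar D_j$ when $x_i=w$, $x_j=c$, and the other bandits consist of $\mathcal R$ and $k$ further bandits in state 1.

Start with the deterministic chain $x\to(x-1)^+$ on $\{0,1,2,3\}$, with $c=1$ and $\mathcal R$ empty. Here $V_n=\min\{2n,\sum_b\min(x_b,n)\}$, so
$$\delta(0)=\beta+\beta^2,\qquad \delta(1)=\beta^2,\qquad \delta(k)=0\quad(k\ge2).$$
Write $\Delta_m\delta=\sum_k(-1)^k\binom mk\delta(k)$, and fix an integer $m>1+1/\beta$. Then $\Delta_m\delta=\beta+\beta^2-m\beta^2<0$.

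Next perform the following operation. Modify each existing row so that with probability $\varepsilon$ the chain moves to 0, and otherwise moves as before. Add states $w+1$ and $w+2$. Each moves to $w$ with probability $1-\varepsilon$; otherwise $w+1$ moves to 0 and $w+2$ moves to 1. Replace $(w,c,\mathcal R)$ by $(w+2,w+1,\mathcal R\cup\{c\})$. Stochastic monotonicity is preserved.

Apply Lemma 2(i) to the new pair, using the old names $w$ and $c$. The highest waiting bandit has state $c$. The outcomes $(w,w)$ and $(1,0)$ contribute zero, since $i^*$ and $j^*$ then have equal states. The other two outcomes give
$$\delta_{\rm new}(k)=\beta\varepsilon(1-\varepsilon)\{\delta_\varepsilon(k)-\delta_\varepsilon(k+1)\},$$
where $\delta_\varepsilon$ is the old function computed with the modified rows. As $\varepsilon\to0$, $\delta_\varepsilon(k)\to\delta(k)$. Hence $\Delta_{m-1}\delta_{\rm new}<0$ for small $\varepsilon$. After $m$ operations, each with its own $\varepsilon$, we have $\delta(0)<0$. Moreover, every successor of $w$ now lies below $c$.

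Modify the rows once more in the same way. Add a state $w+1$ which moves to $w$ with probability $1-\varepsilon$ and to 0 otherwise. Start from $(w+1,w,c,\mathcal R)$, with $x_i=w$ and $x_j=c$. Compare the leader policy with the policy which processes $j$ in place of $i$ at time 0 and follows the leaders afterward.

By (4) and (5), the advantage of the leader policy is $1-\beta$ times the expectation of $\bar D_i-\bar D_j$ after the top bandit has moved. If it moves to $w$, then $i^*=j$ in Lemma 2 and $\bar D_i=\bar D_j$. If it moves to 0, the difference is $\delta_\varepsilon(0)$. The advantage is therefore $(1-\beta)\varepsilon\delta_\varepsilon(0)$, which is negative for small $\varepsilon$.

Finally, add a small positive multiple of $x$ to $r(x)$, and mix $P$ with a small multiple of the matrix for the move $x\to\min(x+1,N)$. The strict inequality persists. The chain is now irreducible and its Gittins index is strictly increasing. □

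**4. Bandits in continuous time.** Consider a generator $L$ on a finite ordered set, labelled $0,\ldots,N$, whose jump rates satisfy
$$L(x,y)=0\ \text{ for } y>x+1,\qquad L(x',y)\le L(x,y)\ \text{ for } y<x<x'. \tag{6}$$
Every birth and death generator qualifies.

Let $P=I+hL$, with $h$ so small that all diagonal entries are at least $1/2$. Then $P$ satisfies (1) and (2). To check (1), put $\eta(x,y)=P(x,y)/\bar P(x,y)$, with $0/0=1$. Since
$$\bar P(x,y')=\bar P(x,y)\prod_{y\le z<y'}\{1-\eta(x,z)\},$$
it suffices that $\eta(x',y)\le\eta(x,y)$ for $x<x'$. For $y<x$ this follows from (6). For $y=x$ we have $\eta(x',x)\le1/2\le\eta(x,x)$. For $y>x$ we have $\eta(x,y)=1$.

COROLLARY 1. *For continuous time chains satisfying* (6), *with a nondecreasing reward rate, the leader policy is optimal for every horizon and every discount rate.*

PROOF. Apply Theorem 1 to $I+hL$ with reward $hr$. The recursion for the leader policy and the optimality equation have the same solution. Up to errors $O(h^2)$ per step, they are the Euler schemes for the corresponding differential equations, whose right-hand sides are Lipschitz. Let $h\to0$. □

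*Comment.* If $e^{tL}$ satisfies (1) for all $t$, then letting $t\to0$ gives (6); compare Kijima (1998). Corollary 1 therefore covers every finite hazard rate monotone chain in continuous time.

For processes on $\mathbb R$ we use the time change formulation of Mandelbaum (1987), with randomization allowed. Let $X_1,\ldots,X_B$ be independent Feller processes. An *allocation* is a Lipschitz process $T=(T_1,\ldots,T_B)$, on a space carrying them, with
$$T(0)=0,\qquad 0\le\dot T_b\le1,\qquad \sum_b\dot T_b=M.$$
The state of bandit $b$ at time $t$ is $Y_b(t)=X_b(T_b(t))$.

Allocations must be nonanticipative in the following sense. For $\mathbf s\in(0,\infty)^B$, let $\mathcal G_{\mathbf s}$ be generated by the variables $X_b(u)$, $u\le s_b$, and $f(T(t))$, where $t\ge0$ and $f$ is continuous with compact support in $\prod_b[0,s_b)$. Given $\mathcal G_{\mathbf s}$, the processes $X_b(s_b+\cdot)$ must be independent, with their usual laws from the states $X_b(s_b)$.

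The expected reward up to time $t$ is
$$W_t(T)=\mathbb E\sum_b\int_0^{T_b(t)}r(X_b(s))\,ds,$$
and the discounted reward is $\int_0^\infty\alpha e^{-\alpha t}W_t(T)\,dt$. An allocation *follows the leaders* if, almost surely and for almost every $t$,
$$Y_i(t)>Y_j(t)\ \text{ and }\ \dot T_j(t)>0\quad\Longrightarrow\quad\dot T_i(t)=1. \tag{7}$$

Call a Feller process $X$ on $\mathbb R$ *approximable* if it has no upward jumps and there are chains on finite sets $E_k\subset\mathbb R$, with step lengths $h_k\to0$, which have the following properties. Each chain satisfies (1) and (2) in the order of $E_k$. Every real $x$ is a limit of points $x_k\in E_k$. Whenever $x_k\to x$, the step processes started at $x_k$ converge weakly, in the Skorokhod topology, to $X$ started at $x$.

There are two main examples. Both use generators satisfying (6) on $\delta\mathbb Z\cap[-1/\delta,1/\delta]$. Weak convergence follows from convergence of the generators on smooth functions of compact support, as in Ethier and Kurtz (1986, Chapter 4).

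(a) *Diffusions.* Let $dX=\mu(X)\,dt+\sigma(X)\,dW$. Here and below, $\mu$ and $\sigma$ are bounded with two bounded derivatives, and $\inf\sigma>0$. Use the birth and death rates $\sigma^2/(2\delta^2)+\mu^\pm/\delta$.

(b) *Lévy processes* with no upward jumps and a Lévy density which is nondecreasing on $(-\infty,0)$. Spectrally negative stable processes are examples. Round the jumps to the lattice, and send those which leave the grid to its lowest point. Represent the Gaussian part and the compensated drift by nearest neighbor rates as in (a).

THEOREM 3. *Let all bandits evolve as the same approximable process. For all $B>M\ge1$ and all initial states there is an allocation $T^*$ which follows the leaders and maximizes $W_t$, simultaneously for every $t$ and every bounded, continuous, nondecreasing $r$. In particular, $T^*$ is optimal for every discount rate.*

PROOF. We may assume that $r\ge0$. Let $T^k$ be the allocation produced by the leader policy for the $k$th chain, whose paths we denote by $X^k_b$. The pairs $(X^k,T^k)$ are tight. Pass to a subsequence with limit $(X,T^*)$, and realize the convergence almost surely.

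The chains have the nonanticipation property at points $\mathbf s$ whose coordinates are multiples of $h_k$. Test this property against bounded continuous functions of finitely many of the generating variables and finitely many future states. It passes to the limit, because the chains converge from every convergent sequence of starting points and $X$ has no fixed discontinuities. Thus $T^*$ is an allocation. Also $W_t(T^k)\to W_t(T^*)$.

Let $\Lambda(\mathbf y)$ be the sum of the $M$ largest coordinates of $\mathbf y$. As $X_b$ has no upward jumps, $\liminf_kY_b^k(u)\ge Y_b(u)$. The paths are locally bounded, uniformly in $k$, so Fatou's lemma gives
$$\int_0^t\Lambda(Y(u))\,du\le\lim_k\sum_b\int_0^{T_b^k(t)}X_b^k(s)\,ds=\sum_b\int_0^tY_b\,dT_b^*.$$
Since $\sum_bY_b\dot T_b^*\le\Lambda(Y)$, equality holds almost everywhere. This is (7).

It remains to prove optimality. Call a policy a *slot policy* if it chooses at most $M$ bandits at each of the times $0,\delta,2\delta,\ldots$ and keeps them for the whole slot. Its maximal reward over $n$ slots is given by a dynamic program with $n$ stages and finitely many actions. By induction on $n$, this value is the limit of the corresponding values for the chains, along every convergent sequence of initial states. Theorem 1 therefore shows that no slot policy earns more than $W_{n\delta}(T^*)$ in $n$ slots.

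Now take any allocation $T$ and a large integer $m$. Put $\delta=m^{-2}$ and
$$s_b^j=\delta\lceil T_b(j/m)/\delta\rceil+2/m,\qquad j=0,1,\ldots.$$
We have $T_b(u)<s_b^j$ for all $b$ and all $u\le(j+1)/m$. Hence $\{\mathbf s^j=\mathbf s\}\in\mathcal G_{\mathbf s}$, and on this event $\mathbf s^0,\ldots,\mathbf s^{j+1}$ are $\mathcal G_{\mathbf s}$-measurable. A randomized slot policy can therefore pass through the points $\mathbf s^0,\mathbf s^1,\ldots$ in turn.

It reaches $\mathbf s^0$ within $2mB$ slots. Between $\mathbf s^j$ and $\mathbf s^{j+1}$ each bandit needs at most $m$ slots, and together they need at most $Mm+B$. These fit into $m+B$ slots on $M$ machines by the wrap-around rule of McNaughton (1959). By time
$$t_m=2B/m+\lceil tm\rceil(m+B)/m^2$$
each bandit $b$ has received at least $T_b(t)$ units of processing. Thus $W_t(T)\le W_{t_m}(T^*)$. Let $m\to\infty$, so that $t_m\to t$. □

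**5. Bandits of several types.** We now fix $\alpha>0$ and allow several diffusion types. Type $q$ has coefficients $\mu_q,\sigma_q$ as in example (a), generator $L_q$, and a bounded, continuous, strictly increasing reward rate $r_q$.

An *index rule* assigns to each type a continuous, strictly increasing function $I_q:\mathbb R\to\mathbb R$. An allocation *follows* the rule if (7) holds with states replaced by their indices. The rule is *universally optimal* if, for all $B>M\ge1$ and all choices of types and initial states, some allocation which follows it maximizes the discounted reward. The Gittins indices form an index rule in which $I_q$ has the same range as $r_q$; see Karatzas (1984).

THEOREM 4 (Characterization of optimal index rules).

(a) *Suppose that an index rule is universally optimal and that the ranges of $I_1$ and $I_2$ overlap. Then, on its domain, $I_2^{-1}\circ I_1$ is a $C^2$ change of variable which carries $L_1$ to $L_2$ and $r_1$ to $r_2$.*

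(b) *An index rule whose functions have a common range is universally optimal if and only if all types have the same transition law and reward function when states are labelled by their indices.*

The idea is to use $M+1$ bandits, so that one must always wait. A large number of auxiliary bandits can then relieve two test bandits of all waiting at any prescribed time. A rule which is optimal for every such deadline must be optimal for a whole family of discount rates, and this determines the generators.

Define
$$c_q(x)=\mathbb E_x\int_0^\infty\alpha e^{-\alpha t}r_q(X(t))\,dt,$$
where $X$ is a type $q$ bandit processed without interruption. This function is bounded, nondecreasing and $C^2$, and
$$L_qc_q=\alpha(c_q-r_q). \tag{8}$$
In fact $c_q'>0$. If $c_q'(x)=0$, Itô's formula would represent $c_q(x)$ as the discounted average of $r_q$ along the diffusion reflected upward at $x$, and also along the diffusion reflected downward. The first average exceeds $r_q(x)$ and the second is less than $r_q(x)$.

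The next lemma converts rewards into taxes on waiting bandits, as in Varaiya, Walrand and Buyukkoc (1985). We write $r_b,c_b$ for the functions belonging to the type of bandit $b$.

LEMMA 5. *The discounted reward of any allocation is*
$$\frac1\alpha\sum_bc_b(x_b)-\mathbb E\int_0^\infty e^{-\alpha t}\sum_bc_b(Y_b(t))\{1-\dot T_b(t)\}\,dt. \tag{9}$$

PROOF. Fix the coordinates of $\mathbf s$ other than $s_b$ at $t+1$. Then $T_b(t)$ is a bounded optional time for the filtration $s_b\mapsto\mathcal G_{\mathbf s}$. By (8) and optional sampling,
$$\mathbb Ec_b(Y_b(t))=c_b(x_b)+\alpha\,\mathbb E\int_0^t(c_b-r_b)(Y_b)\,dT_b.$$
Multiply by $e^{-\alpha t}$, integrate over $t$ and sum over $b$. □

We call the expectation in (9) the *tax*. After adding a constant to all rewards, and exchanging the names of two types if necessary, we may suppose that
$$\inf c_1=0\le\inf c_2. \tag{10}$$

Fix states $x_1,x_2$ with $I_1(x_1)=I_2(x_2)$. Consider two bandits, of types 1 and 2, which start there and share one machine. Put $m_q(s)=\min_{u\le s}I_q(X_q(u))$. Following Mandelbaum (1987), define an allocation $T^\circ$ by
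$$T_1^\circ(t)+T_2^\circ(t)=t,\qquad m_1(T_1^\circ(t))=m_2(T_2^\circ(t)). \tag{11}$$

A solution exists by continuity. Two solutions would force $m_1$ and $m_2$ to have intervals of constancy at the same level. This has probability zero, because $m_1$ has only countably many such levels, while the independent diffusion $X_2$ passes below any fixed level immediately on reaching it. Uniqueness and the monotonicity of $m_1,m_2$ show that $T^\circ$ is nondecreasing and nonanticipative. Uniqueness also shows that a bandit which is above its running minimum has the machine to itself.

For an allocation $T$ of these two bandits, write
$$k_T(\rho,\tau)=\mathbb E\int_0^\tau e^{-\rho t}\{c_2(Y_2)\,dT_1+c_1(Y_1)\,dT_2\}.$$

LEMMA 6. *If the index rule is universally optimal, then $k_{T^\circ}(\rho,\infty)\le k_T(\rho,\infty)$ for every $\rho>\alpha$ and every allocation $T$ of the two bandits.*

PROOF. Fix $0<\tau'<\tau<\tau''$. Add $n$ auxiliary bandits of type 1, and take $M=n+1$.

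In the coordinate $F(x)=\int_0^xdz/\sigma_1(z)$, a type 1 bandit is a Brownian motion with bounded drift. Start each auxiliary bandit at $F=(2\tau\log n)^{1/2}$, and fix any level. By Gaussian tail bounds, the probability that a given auxiliary path reaches this level by time $\tau'$ is at most $n^{-\tau/\tau'+o(1)}$. The probability that it lies below this level at time $\tau''$ is at least $n^{-\tau/\tau''+o(1)}$. Hence, in probability as $n\to\infty$,
$$\min_{b\ \mathrm{aux}}\ \min_{s\le\tau'}X_b(s)\to+\infty,\qquad \min_{b\ \mathrm{aux}}X_b(\tau'')\to-\infty. \tag{12}$$

Consider any allocation which follows the index rule. Since $B=M+1$, only bandits of minimal index can wait. By (12), with probability tending to one all auxiliary bandits stay above bandit 1 until time $\tau'$. On this event bandits 1 and 2 share one machine during $[0,\tau']$, and neither is processed while its index is below that of the other.

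Their running minima must then agree. Suppose, for instance, that $I_1(Y_1(t))<m_2(T_2(t))$. Since the last time at which its index equalled $m_2(T_2(t))$, bandit 1 has been strictly below bandit 2 and so cannot have moved. This is a contradiction, and the opposite case is symmetric.

The two bandits therefore follow $T^\circ$ during $[0,\tau']$. By (10), the lower limit of the tax as $n\to\infty$ is at least $k_{T^\circ}(\alpha,\tau')$.

As an alternative, process all auxiliary bandits until $\tau''$, and use $T$ for bandits 1 and 2. At time $\tau''$ choose the lowest auxiliary bandit and let it wait forever. By (10) and (12), the tax tends to $k_T(\alpha,\tau'')$.

Universal optimality and Lemma 5 give $k_{T^\circ}(\alpha,\tau')\le k_T(\alpha,\tau'')$. Let $\tau'$ and $\tau''$ tend to $\tau$. Then integrate over $\tau$ with weight $(\rho-\alpha)e^{-(\rho-\alpha)\tau}$. □

PROOF OF THEOREM 4. Fix $\rho>\alpha$. Let $\varphi_q$ be the positive decreasing solution of $L_q\varphi_q=\rho\varphi_q$, and put $\theta_q=-\varphi_q'/\varphi_q$. For $z\le x_q$, let $H_q(z)$ be the time at which $X_q$ first reaches $z$, and put
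$$a_q(z)=\mathbb Ee^{-\rho H_q(z)}=\varphi_q(x_q)/\varphi_q(z).$$
Thus $a_q'=\theta_qa_q$. Optional stopping of $\exp\{-\kappa X_q(t)-\rho t\}$ shows that $\theta_q$ lies between the positive roots $\kappa$ of
$$\tfrac12\kappa^2\sup\sigma_q^2+\kappa\sup|\mu_q|=\rho\quad\text{and}\quad\tfrac12\kappa^2\inf\sigma_q^2-\kappa\sup|\mu_q|=\rho.$$
In particular, $\theta_q$ is positive and is of exact order $\rho^{1/2}$ as $\rho\to\infty$.

Choose $y_q<x_q$ with $I_1(y_1)=I_2(y_2)$. Let $\Gamma$ be the increasing curve $I_1(z_1)=I_2(z_2)$ from $(y_1,y_2)$ to $(x_1,x_2)$. We claim that the tax paid by $T^\circ$ before time $H=H_1(y_1)+H_2(y_2)$, at discount rate $\rho$, is
$$\frac1\rho\int_\Gamma\omega,\qquad \omega=c_2(z_2)a_2(z_2)\,da_1(z_1)+c_1(z_1)a_1(z_1)\,da_2(z_2). \tag{13}$$

To see this, partition $\Gamma$, and let $\mathbf z>\mathbf z'$ be consecutive points. By (11), $T^\circ$ passes through $(H_1(z_1),H_2(z_2))$ and then $(H_1(z_1'),H_2(z_2'))$, whenever these are finite. In the stage between them, the discounted time given to bandit 1 is greatest if all its processing comes first, and least if it all comes last. By independence and the strong Markov property, its expectation lies between
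$$a_2(z_2')\{a_1(z_1)-a_1(z_1')\}/\rho\quad\text{and}\quad a_2(z_2)\{a_1(z_1)-a_1(z_1')\}/\rho.$$
During this time bandit 2 waits at its running minimum, which lies in $[z_2',z_2]$. The same holds with the bandits exchanged. Refining the partition gives (13).

Now consider the two allocations which process one bandit until it reaches its level $y_q$, then do the same for the other, and agree with $T^\circ$ after time $H$. Their taxes before $H$ are also given by (13), with $\Gamma$ replaced by the two routes around the rectangle $[y_1,x_1]\times[y_2,x_2]$. Moreover,
$$d\omega=a_1'(z_1)a_2'(z_2)\{J_1(z_1)-J_2(z_2)\}\,dz_1\wedge dz_2,\qquad J_q=c_q+c_q'/\theta_q.$$

Suppose that $J_1(x_1)\ne J_2(x_2)$, and take the rectangle so small that $d\omega$ has a constant strict sign on it. The curve $\Gamma$ divides the rectangle into two regions of positive area. By Green's theorem, its integral lies strictly between the integrals along the two routes. One of the two allocations then pays less tax than $T^\circ$, contrary to Lemma 6. We conclude that, whenever $I_1(x_1)=I_2(x_2)$,
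$$c_1(x_1)+\frac{c_1'(x_1)}{\theta_1(x_1)}=c_2(x_2)+\frac{c_2'(x_2)}{\theta_2(x_2)}\qquad\text{for every }\rho>\alpha. \tag{14}$$

Let $\rho\to\infty$ in (14). This gives $c_1(x_1)=c_2(x_2)$. Hence $I_2^{-1}\circ I_1$ agrees on its domain with $c_2^{-1}\circ c_1$, which is a $C^2$ change of variable.

Use $y=c_q(x)$ as a common coordinate on the overlap, and write $L_q=A_q(y)\,d^2/dy^2+C_q(y)\,d/dy$, where $A_q>0$. By (14), $\varphi_1$ and $\varphi_2$ have the same logarithmic derivative $-\vartheta=-\theta_q/c_q'$ in this coordinate. They are therefore proportional, and their differential equations give
$$\frac{\rho+C_1\vartheta}{A_1}=\frac{\rho+C_2\vartheta}{A_2}\qquad\text{for every }\rho>\alpha.$$
At each point $\vartheta$ is of order $\rho^{1/2}$. Letting $\rho\to\infty$ gives $A_1=A_2$, and then $C_1=C_2$. By (8) the reward rate is $y-C_q(y)/\alpha$, so the rewards agree as well.

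This proves (a), and with it the necessity in (b). Sufficiency in (b) is Theorem 3. □

COROLLARY 2. *Suppose that the reward functions of the diffusion types have a common range. The Gittins index rule is universally optimal if and only if the types are identical up to an increasing relabelling of states.*

*Comment.* The function $J_q$ is the index of the single machine tax problem at discount rate $\rho$, and at $\rho=\alpha$ it is the Gittins index. The prospect that another machine will become available shortens the period over which two bandits compete, and so acts like extra discounting. Its strength depends on the rest of the system, which an index cannot see. For bandits of one type this does not affect the ranking, by Theorem 3. For different types it does, by (14).

The proof of Lemma 6 uses many machines, and we do not know whether two are enough to force the conclusion of Theorem 4(a). We also do not know whether (2) can be omitted from Theorem 1.
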